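# THE INTEGER TWO-FLOW PROBLEM WITH ONE CROSSING

Claude

*Autonomous unpublished manuscript*

Lomonosov proved that the maximum integer two-commodity flow in an undirected network is within one unit of the minimum cut, provided the network stays planar when both source–sink edges are added. We allow these two edges to cross each other, and show that the maximum is then NP-hard to approximate within $2-\varepsilon$, for every fixed $\varepsilon>0$. The factor 2 is attained by discarding one commodity.

## 1. Introduction

**1.1.** Let $(V,c)$ be an undirected network with non-negative integer capacities, and let $G(c)$ be the graph of its edges of positive capacity. Let $Z=\{z_1,z_2\}$, where $z_i=[s_i,t_i]$ and the four *terminals* are distinct. An *integer $Z$-flow* is a family of $(s_1,t_1)$- and $(s_2,t_2)$-paths using each edge $e$ at most $c(e)$ times. As in [10], $\max f^{(i)}(Z;c)$ denotes the largest size of such a family, and $\min c(Z;c)$ the least capacity of a cut separating both pairs.

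**1.2.** For real-valued flows the maximum equals $\min c(Z;c)$, by Hu's theorem [7]. Lomonosov [10] showed that

$$\max f^{(i)}(Z;c)\ge \min c(Z;c)-1\quad\text{if } G(c)\cup Z \text{ is planar,}\tag{1.2.1}$$

and gave a good characterization of the case of equality. In an arbitrary network, the larger of the two maximum one-commodity flows gives at least half of the optimum. We shall see that a single crossing makes this trivial guarantee the best available in polynomial time, unless P = NP.

**1.3. Definition.** A network with terminals is a *cross network of order $n$* if

(1.3.1) all capacities are 0 or 1;

(1.3.2) $G(c)$ is planar, with $s_1,s_2,t_1,t_2$ on the outer face in this order; and

(1.3.3) the terminals have degree $n$, and all other vertices have degree at most 4.

For such a network $G(c)\cup Z$ has a drawing whose only crossing is between $z_1$ and $z_2$. It therefore embeds in every closed surface other than the sphere.

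Let $k(Z;c)$ be the largest $k$ for which some integer $Z$-flow consists of $k$ paths of each commodity, none having a terminal as an inner vertex.

**1.4. Theorem 1.** *For every fixed $\varepsilon\in(0,1)$ it is NP-hard to distinguish, for a cross network of order $n$, between*

$$\max f^{(i)}(Z;c)=2n\qquad\text{and}\qquad \max f^{(i)}(Z;c)\le(1+\varepsilon)n .$$

**Theorem 2.** *For every fixed $\varepsilon\in(0,1)$ it is NP-hard to distinguish, for a cross network of order $n$, between $k(Z;c)=n$ and $k(Z;c)\le\varepsilon n$.*

The reductions are deterministic and many-one. Their running time is a polynomial whose degree depends on $\varepsilon$.

**Corollary 1.** *If* P ≠ NP, *the best constant approximation ratio for $\max f^{(i)}(Z;c)$ in polynomial time is exactly 2. This holds for cross networks, for planar $G(c)$, and for arbitrary undirected networks.*

One might hope to extend (1.2.1) by replacing cuts with subtler obstructions. The next statement rules out all those that can be checked in polynomial time.

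**Corollary 2.** *Suppose* NP ≠ coNP *and fix $\varepsilon\in(0,1)$. No system of polynomial-size, polynomially verifiable certificates of upper bounds on $\max f^{(i)}(Z;c)$ provides every cross network with a bound within a factor $2-\varepsilon$ of the true value.*

Indeed, in Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$, a certified bound below $2n$ would exist in the second case and not in the first.

**1.5.** The closest earlier lower bounds are the following.

(1.5.1) (Even, Itai and Shamir [5]) The existence of an integer two-flow with prescribed values is NP-complete.

(1.5.2) (Naves [12]) This remains true for planar $G(c)$ with the terminals on the outer face. The reduction concerns exact feasibility and gives no constant gap.

(1.5.3) (Chuzhoy, Kim and Nimavat [2]) The maximum edge-disjoint paths problem in planar graphs is $2^{\Omega(\sqrt{\log |V|})}$-hard to approximate, unless NP has quasi-polynomial algorithms. Here the number of pairs is unbounded, and only the sources are confined to one face.

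We know of no earlier constant-factor hardness for two commodities in undirected planar networks, and of no tight bound for arbitrary undirected networks.

**1.6.** A two-flow determines a Lipschitz map from a dual graph to the plane, and the crossings of the two commodities become area. We construct a graph in which failure to solve a matching problem forces such a map either to lose area or to wrinkle at every scale. A Lipschitz map cannot wrinkle at too many scales.

This mechanism comes from the non-realizable densities of Burago and Kleiner [1] and McMullen [11]; see also Dymond, Kaluža and Kopecká [4]. The choice of a good scale is a standard coarse differentiation argument, applied to flows by Lee and Raghavendra [8]. The final amplification was suggested by the blow-up arguments of David and Semmes [3]. What we add is an NP-hard obstruction that persists when the capacities have any constant factor of slack, and so can be iterated.

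Section 2 deduces Theorem 1 from Theorem 2 and prepares a problem on words. Sections 3 and 4 prove Theorem 2. The only hardness result assumed is (2.2.1).

## 2. Combinatorial preliminaries (without geometry)

**2.1. Proposition.** *In a cross network of order $n$,*
$$2k(Z;c)\le\max f^{(i)}(Z;c)\le n+k(Z;c).$$

**Proof.** The first inequality is clear. Consider a flow with $a$ simple paths of the first commodity and $b$ of the second. At most $(n-b)/2$ paths of the first pass through $s_2$, and at most as many through $t_2$. So at least $a+b-n$ avoid both. The same holds with the commodities exchanged. ∎

Thus Theorem 1 follows from Theorem 2.

**2.2.** An instance of *3-dimensional matching* is a set of triples $(x,y,z)$ with coordinates in three disjoint $N$-element sets. A *matching* is a set of disjoint triples. Let $\deg e$ be the number of triples containing the element $e$; we may assume it is positive.

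(2.2.1) **Theorem** (Petrank [14]). *There are constants $B$ and $\varepsilon_0>0$ such that, for instances with all degrees at most $B$, it is NP-hard to distinguish those with a matching of size $N$ from those with no matching larger than $(1-\varepsilon_0)N$.*

**2.3.** A *puzzle* over the letters $1,\dots,q$ consists of a *text*, which is a string of $S$ letters and blanks, and a list of non-empty *words* without blanks. Every letter must occur as often in the list as in the text. The puzzle is *solvable* if the non-blank positions can be partitioned into intervals spelling the words, one for each member of the list.

An *$L$-fit* is an injective partial map from the occurrences of letters in the list to positions of the text with the same letters, subject to one condition. If the $i$th and $i'$th letters of a word are mapped to positions $s$ and $s'$, then $|s-s'|\le L|i-i'|$.

(2.3.1) **Proposition.** *For every positive integer $L$ there are $q$ and $\zeta>0$ such that it is NP-hard to distinguish solvable puzzles from those in which every $L$-fit leaves more than $\zeta S$ non-blank positions uncovered.*

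**Proof.** Take an instance from (2.2.1). Put $r=(16L+8)^4$, $q=r+1$ and $m=\lceil\log_2 6N\rceil$. We first give each element $e$ a *code* $w_e\in\{1,\dots,r\}^m$ so that

(2.3.2) for $e\ne e'$, no $L$-fit of the word $w_e$ into the text $w_{e'}$ maps $m/4$ or more letters.

An $L$-Lipschitz partial map of $\{1,\dots,m\}$ into itself extends to a total one. So there are at most $2^m m(2L+1)^m\le(8L+4)^m$ such maps. Given an injective one defined on at least $m/4$ points, and either of the two codes, at most $r^{3m/4}$ choices of the other code make it preserve letters. Hence each chosen code excludes at most a fraction $2\cdot2^{-m}\le1/(3N)$ of all strings. The $3N$ codes can be chosen greedily, in time $2^{O(m)}=N^{O(1)}$.

The rest follows a scheduling reduction of Lenstra, Shmoys and Tardos [9]. Let $*$ denote the string of $m$ letters $q$. For each triple $(x,y,z)$ the text contains $3Lm$ blanks, followed by the *group*
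$$w_y*w_x*w_z .$$
Thus $S\le(3L+5)mBN$. The list contains:

- for each $x$, one word $w_x$ and $\deg x-1$ *long* words $*\,w_x\,*$;
- for each $y$, one word $w_y\,*$ and $\deg y-1$ words $w_y$;
- for each $z$, one word $*\,w_z$ and $\deg z-1$ words $w_z$.

The letter counts agree. Given a matching of size $N$, cut its groups as $(w_y*)(w_x)(*w_z)$, and the other groups as $(w_y)(*w_x*)(w_z)$. This solves the puzzle.

Conversely, suppose an $L$-fit leaves at most $\zeta S$ non-blank positions uncovered, and hence at most $\zeta S$ letters unmapped. Call a word *faithful* if fewer than $m/4$ of its letters are unmapped. The number $f$ of unfaithful words is at most $4\zeta(3L+5)BN$.

Since words have length at most $3m$, each is mapped into a single group. A faithful word containing $w_e$ sends more than $m/4$ letters of $w_e$ into one of the three codes of its group. By (2.3.2), the triple of that group contains $e$.

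A faithful long word covers more than $7m/4$ of the $2m$ letters $q$ of its group. So it shares the group with no other faithful word containing $*$. Call $x$ *good* if all its long words are faithful. For good $x$, exactly one triple $\tau(x)$ containing $x$ receives no faithful long word. At most $Bf$ triples have a first coordinate that is not good.

The faithful words $w_y*$ lie in distinct groups. Hence at least $N-(B+1)f$ of the triples $\tau(x)$ receive one. The same holds for the words $*w_z$. There are at most $N$ triples $\tau(x)$, so at least $N-2(B+1)f$ of them receive words of both kinds. These triples are disjoint. For sufficiently small $\zeta$ there are more than $(1-\varepsilon_0)N$ of them. ∎

## 3. Duality arguments

**3.1.** A *frame of order $n$* is a connected plane graph $X$ with the following structure. Its outer boundary is a cycle divided into four *sides* (left, bottom, right, top) of $n$ edges each. Exactly $n^2$ of its bounded faces are designated as *cells*, and each of these is bounded by a 4-cycle. The other bounded faces are *voids*.

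The frame is *transparent* if its closed disc contains $n$ curves from the left side to the right and $n$ curves from the bottom to the top, such that:

- the curves avoid the vertices, and together meet each edge at most once;
- they have no intersections or self-intersections outside the cells;
- each cell is traversed by two arcs, each joining opposite edges.

**3.2.** We define a cross network $\mathcal N(X)$ of order $n$. Put a vertex in each cell. Put $s_1,s_2,t_1,t_2$ outside the left, bottom, right and top sides, respectively.

In a void with boundary walk of length $d$ put a *switch*. This is a $d\times d$ grid in which each vertex is replaced by a 4-cycle, with one corner for each compass direction. The $d$ northern corners of the top row are its *ports*. They correspond, in order, to the edges of the boundary walk.

Across each edge of $X$ draw an edge joining the corresponding cell vertices, ports or terminals. Subdivide parallel edges, and give all edges capacity 1.

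The vertices of a switch have degree at most 3. So edge-disjoint trails pass through it along vertex-disjoint paths, and these pair ports without crossing. Conversely, every non-crossing pairing of some of the ports is realized by disjoint paths: join $i<j$ by going down column $i$, along row $j-i$, and up column $j$. Consequently,

(3.2.1) if $X$ is transparent, then $k(Z;c)=n$ in $\mathcal N(X)$.

**3.3.** Regard the edges of $X$ as segments of length 1. Let $p:X\to\mathbf R^2$ be piecewise linear and 1-Lipschitz, with the Euclidean norm on $\mathbf R^2$. For a bounded face $F$, let $\omega_F(z)$ be the winding number about $z$ of the image of its positively oriented boundary walk. We call $p$ a *placement* if, almost everywhere,

$$\omega_F=0\ \text{ for voids},\qquad \omega_F\ge0\ \text{ for cells},\qquad \sum_F\omega_F\le1 .\tag{3.3.1}$$

To a set of faces we attach the measure with density $\sum\omega_F$, the sum being over that set. Its total is the *mass* of the set. The winding number of the image of a cycle is the sum of $\omega_F$ over the faces inside it. Therefore

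(3.3.2) the measure of the interior of a cycle of length $\ell$ is supported within distance $\ell/2$ of the image of any point of that cycle.

Let the *yield* $y(X)$ be the supremum of the total mass over all placements, divided by $n^2$.

(3.3.3) **Proposition.** *In $\mathcal N(X)$ we have $k(Z;c)^2\le y(X)\,n^2$.*

**Proof.** Put $k=k(Z;c)$. Take $k$ *red* trails from $s_1$ to $t_1$ and $k$ *blue* trails from $s_2$ to $t_2$, all edge-disjoint and without terminals as inner vertices. A *crossing* is a cell vertex that is traversed twice, both times between opposite edges. Choose the trails with the fewest crossings.

We use the usual uncrossing argument (cf. [12]). If a red and a blue trail crossed twice, we could exchange their segments between the two crossings. This would remove both crossings and preserve the pairing of edges at every other vertex. Hence there are at most $k^2$ red–blue crossings.

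For a vertex $x$ of $X$, take a path in $X$ from the lower left corner to $x$. Let $p(x)$ be the pair of its algebraic intersection numbers with the blue and with the red trails. This does not depend on the path, since no trail ends inside the disc. Extend $p$ linearly. Each edge is mapped to a point or a unit lattice segment. With suitable signs, the outer cycle is mapped once around $[0,k]^2$ in the positive direction. So $\sum_F\omega_F$ is the indicator function of this square.

Around a void, the non-zero steps of $p$ are paired without crossing by the paths through the switch, and paired steps are opposite vectors. Cancelling innermost pairs one after another gives $\omega_F=0$.

Around a cell there are four steps. So $\omega_F=0$ unless they trace a unit square, which requires a red–blue crossing. In that case $\omega_F$ is plus or minus the indicator of the square. At most $k^2$ such functions sum to the indicator of $[0,k]^2$, so all have the sign plus. Thus $p$ is a placement of mass $k^2$. ∎

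**3.4.** Let $X$ and $Y$ be frames of orders $n$ and $n'$. Subdivide each edge of $X$ into $n'$ edges, and paste a copy of $Y$ into each cell, side to side. The result is a frame $X\circ Y$ of order $nn'$, whose cells are those of the copies.

(3.4.1) If $X$ and $Y$ are transparent, so is $X\circ Y$.

To see this, replace each curve of $X$ by a bundle of $n'$ parallel curves. Inside each former cell, use the curves of $Y$ to carry the two bundles across.

(3.4.2) If $p$ is a placement of $X\circ Y$ of mass $\mu$, then $p/n'$ induces a placement of $X$ of mass $\mu/n'^2$, in which every cell has mass at most $y(Y)$.

This follows from additivity of winding numbers, since $p$ restricts to a placement of each copy of $Y$.

## 4. Area arguments

**4.1.** Fix $\alpha\in(0,1)$ and put $C=\lceil25/\alpha\rceil$. Take $q$ and $\zeta$ from (2.3.1) for $L=2C$. Puzzles of the second kind in that proposition will be called *bad*. Put
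$$R=20C,\qquad A=2qR,\qquad D=20AC .$$
Choose an integer $K$ so large that

$$\eta:=\frac9K\le\min\Big\{\frac{\alpha}{1200},\ \frac{\zeta}{6qACD}\Big\},\tag{4.1.1}$$

and put
$$T=K^2,\qquad\theta=1-2/T,\qquad\delta=T^{-T}/K .$$
All these numbers depend only on $\alpha$.

Now let a puzzle be given, and put $M=DS$. Ignoring finitely many puzzles, we assume $M\ge K$. The *width* of the letter $\ell$ is $R(q+\ell)$. Thus widths are multiples of $R$ lying in $(A/2,A]$.

**4.2.** Let $h$ be a positive multiple of $T$. We construct a plane graph called the *lane of mesh $1/h$*, whose edges are given length $1/h$. A *block of width $a$* is the grid of mesh $1/h$ on an $a\times\theta$ rectangle. The lane has four kinds of parts.

(a) Its outer cycle is the boundary of $[0,M]\times[0,\theta]$. The horizontal sides are the *floor* and the *ceiling*. For each non-blank position $s$ of the text put $x_s=(s-1)D$, and let $a_s$ be the width of its letter. The interval $[x_s,x_s+a_s]$ of the floor is a *pocket*.

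(b) On each interval $[i-1,i]$ of the floor, with $i$ an integer, that is not contained in a pocket stands a *post*. This is a separate block of width 1, attached only along its bottom side.

(c) Each word of the list gives a *comb*. Its *spine* is a horizontal path. For the $i$th letter of the word, a block of the width of that letter, called a *tooth*, is attached to the spine along its top side. The upper left corner of the tooth, its *root*, is at distance $(i-1)D$ from the left end of the spine. The spine ends where the last tooth ends.

(d) The left end of each spine is joined to the upper left corner of the lane by a *tether*, a path of $3Mh$ edges. The tethers leave this corner in an arbitrary fixed order.

The cells are the small squares of the blocks, and the remaining bounded face is a void. The total width of the teeth equals that of the pockets. So the blocks have total width $M$, and there are $\theta Mh^2$ cells.

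(4.2.1) **Proposition.** *Suppose the puzzle is solvable. Consider the horizontal and vertical lines through the centres of the mesh squares of $[0,M]\times[0,\theta]$. The lane can be drawn in this rectangle so that these lines satisfy the three conditions of 3.1.*

**Proof.** Draw the posts in their natural positions. Use a solution to place the combs, with spines just below the ceiling and teeth filling the rectangles above the pockets. Move the unattached sides of all blocks slightly inward, so that there are no unintended contacts. Every edge drawn so far meets one line, and every intersection of two lines lies in a cell of its own.

The tethers are routed as in Pach and Wenger [13]. Number them from top to bottom at their common corner, and run them to the right in a narrow bundle just below the ceiling. The combs occupy disjoint horizontal intervals. When the bundle reaches comb $j$, tether $j$ ends. The remaining tethers with smaller numbers pass above the spine. Those with larger numbers follow the lower outline of the comb, around each tooth. After the comb the two parts reunite in their old order.

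A tether meets at most $Mh$ vertical lines, and has at most $2h$ crossings with horizontal lines per tooth. This gives at most $3Mh$ crossings. So its vertices can be placed with at most one crossing on each edge. ∎

**4.3.** For a curve $\gamma:[0,M]\to\mathbf R^2$ define its *velocity* and *roughness* by
$$v(\gamma)=\frac{\gamma(M)-\gamma(0)}M,\qquad \rho(\gamma)=\frac1M\sum_{i=1}^{KM}\Big|\gamma\Big(\frac iK\Big)-\gamma\Big(\frac{i-1}K\Big)-\frac{v(\gamma)}K\Big| .$$
Placements of a lane are defined as in 3.3, with edges of length $1/h$.

(4.3.1) **Proposition.** *Let $\xi\ge\alpha$ and $\kappa=\theta\xi$. Suppose a lane has a placement in which each cell has mass at most $\xi/h^2$, the total mass is at least $(1-\eta)\kappa M$, and the roughnesses of the images of the floor and ceiling sum to at most $\eta$. Then the puzzle is not bad.*

**Proof.** Note that $\kappa\ge\alpha/2$. A block of width $a$ has mass at most $\kappa a$; call the difference its *shortfall*. The shortfalls sum to at most $\eta\kappa M$.

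Let $\gamma$ be the image of the floor. Rotate the coordinates $(u,w)$ so that $v(\gamma)=(\sigma,0)$ with $0\le\sigma\le1$. Write $u(x)$ for the first coordinate of $\gamma(x)$. Let $\nu$ be the projection to the $u$-axis of the measure of the whole lane.

(4.3.2) *We have $\sigma\ge1/C$.*

There are at least $M/2$ posts, so their mass is at least $(1/2-\eta)\kappa M\ge\alpha M/6$. By (3.3.2) it lies within distance 2 of the polygonal line through the points $\gamma(i/K)$. This line has length at most $(\sigma+\eta)M$, so its 2-neighbourhood has area at most $4(\sigma+\eta)M+4\pi$. By (3.3.1) the density is at most 1. Hence
$$\sigma\ge\alpha/24-\eta-\pi/M\ge\alpha/24-2\eta\ge\alpha/25 .$$

(4.3.3) *If $\psi$ is continuous and piecewise linear, with $|\psi|\le A$ and $|\psi'|\le1$, then $|\int\psi'\,d\nu|\le3A\eta M$.*

By Green's formula, $\int\psi'\,d\nu=\oint\psi(u)\,dw$, taken along the image of the outer cycle. Divide the floor and ceiling into steps of length $1/K$. On each step, replacing $\psi(u)$ by its initial value changes the integral by at most $1/K^2$.

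The velocities of floor and ceiling differ by at most $2/M$. So the absolute increments of $w$ over all the steps sum to at most $\eta M+2$. The two vertical sides contribute at most $2A$ to the integral. As $\eta M\ge9$, the total is at most
$$A(\eta M+2)+2A+2M/K\le3A\eta M .$$

(4.3.4) *Regular positions.* Put $\lambda=1/(2A)$, so that $\lambda\le\sigma/2$. Call a non-blank position $s$ *regular* if
$$|u(x)-u(x_s)-\sigma(x-x_s)|\le\lambda|x-x_s|\quad\text{for all integers }x\in[0,M].$$
At most $8A\eta M$ non-blank positions are irregular.

Indeed, the numbers $g_i=|u(i)-u(i-1)-\sigma|$ sum to at most $\eta M$. For irregular $s$, the point $x_s$ is an end of an interval with integer ends on which the $g_i$ sum to more than $\lambda$ times its length. Take a minimal family of these intervals covering all such points. No point lies in three of them, so their total length is at most $2\eta M/\lambda$. They contain at most $4\eta M/\lambda=8A\eta M$ integers.

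For regular $s$ and $s'$ we have

$$|u(x_s)-u(x_{s'})|\ge(\sigma-\lambda)D|s-s'|\ge10A|s-s'| .\tag{4.3.5}$$

For regular $s$ put
$$I_s=u(x_s)+[0,\sigma a_s),\qquad I'_s=u(x_s)+[\sigma a_s,2\sigma a_s).$$
By (4.3.5) all these intervals are disjoint. Call a regular $s$ *filled* if the projected measure of the teeth gives $I_s$ more than $\kappa(a_s-R)$.

(4.3.6) *The number $\beta$ of non-blank positions that are not filled is at most $2AC\eta M$.*

Let $\psi$ have slope $\pm1$ on each $I_s$ and the opposite slope on $I'_s$, and let it vanish elsewhere. With suitable signs, (4.3.3) gives
$$\sum_{s\text{ regular}}|\nu(I_s)-\nu(I'_s)|\le3A\eta M .$$

Fix a regular $s$ and write $a=a_s$. The measure of a post on $[x_s+j-1,\,x_s+j]$ projects to within $2+\lambda|j|$ of $u(x_s)+\sigma j$. There is no such post for $1\le j\le a$. So a post contributes to $I_s$ only if
$$j\le0\ \text{ and }\ (\sigma-\lambda)|j|\le2,\qquad\text{or}\qquad j>a\ \text{ and }\ (\sigma-\lambda)(j-a)\le2+\lambda a\le3 .$$
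As $\sigma-\lambda\ge1/(2C)$, at most $11C$ posts contribute.

On the other hand, the $a-6C$ posts with $a+3C\le j<2a-3C$ all exist. They project entirely into $I'_s$, because $2+\lambda j\le3\le3C\sigma$. Let $d_s$ be their total shortfall, and put $r_s=d_s+|\nu(I_s)-\nu(I'_s)|$. The teeth then give $I_s$ at least
$$\nu(I_s)-11C\kappa\ \ge\ \kappa(a-17C)-r_s .$$
Thus $s$ is filled whenever $r_s\le\kappa$.

The posts counted in $d_s$ are different for different $s$, so $\sum r_s\le\eta\kappa M+3A\eta M$. Hence at most $(1+6A/\alpha)\eta M\le AC\eta M$ regular positions are not filled. Adding the irregular ones proves (4.3.6).

(4.3.7) *Construction of a fit.* Say that a tooth *serves* a filled position $s$ if its projected measure is positive on $I_s$. By (3.3.2), the image of its root then has first coordinate within $3A$ of $u(x_s)$. By (4.3.5), a tooth serves at most one position.

The total width $W_s$ of the teeth serving $s$ exceeds $a_s-R$. All widths are multiples of $R$, so $W_s\ge a_s$. Since teeth and pockets have equal total width,
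$$\sum_{s\text{ filled}}(W_s-a_s)\le A\beta .$$
Hence $W_s=a_s$ for all but at most $A\beta/R=2q\beta$ filled positions. Any two teeth together are wider than $A$. So a position with $W_s=a_s$ is served by exactly one tooth, and that tooth represents the same letter. Map this occurrence of the letter to $s$.

Suppose the $i$th and $i'$th letters of one word are mapped to $s$ and $s'$. Their roots are at distance $D|i-i'|$ along the spine, so (4.3.5) gives
$$10A|s-s'|\le D|i-i'|+6A .$$
As $|s-s'|$ is an integer, it is at most $2C|i-i'|$. We have obtained an $L$-fit. By (4.1.1), it leaves at most
$$(2q+1)\beta\le6qACD\eta S\le\zeta S$$
non-blank positions uncovered. ∎

**4.4.** A single lane need not have a smooth floor and ceiling, so we use lanes at many scales. Define frames $P_j$ of order $n_j=(MT)^j$ as follows. The frame $P_0$ is a single cell. Given $P_j$, put $h=Tn_j$.

A *row* consists of $MT$ copies of $P_j$ glued side by side. A *band* is a lane of mesh $1/h$, magnified to have unit edges, with one row glued below its floor and another above its ceiling. It has width $Mh$ and height $\theta h+2n_j=h$, and it contains $Mh^2$ cells. The frame $P_{j+1}$ is a stack of $M$ bands.

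Put $P=P_T$. Drawing every lane as in (4.2.1), we see that

(4.4.1) if the puzzle is solvable, then $P$ is transparent.

(4.4.2) **Proposition.** *Suppose the puzzle is bad, and let $\xi\ge\alpha$. A placement of $P$ in which every cell has mass at most $\xi$ has total mass at most $(1-\delta)\,\xi\, n_T^2$.*

**Proof.** Suppose $p$ is a counterexample. Call the copies of $P_j$ arising in the recursion *$j$-panels*. We define certain horizontal paths, called *tracks*. The only track of a 0-panel is its bottom edge. A track of a $(j+1)$-panel is the concatenation of $MT$ tracks lying at the same height in the $j$-panels of one of its rows. These are its *children*.

The velocity of a track is the difference between the images of its ends, divided by its length. It has norm at most 1, and is the mean of the velocities of the children.

Let $E_j$ be the mean of $|v|^2$ over all tracks of all $j$-panels. For $j<T$ each of these tracks has exactly one parent, and therefore
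$$E_j-E_{j+1}=\operatorname{mean}\,|v(\text{child})-v(\text{parent})|^2 .$$
Since $E_0\le1$ and $E_T\ge0$, this is at most $1/T$ for some $j<T$. Fix such a $j$. By the Cauchy–Schwarz inequality,

$$\operatorname{mean}\,|v(\text{child})-v(\text{parent})|\le1/K .\tag{4.4.3}$$

Divide all lengths, in $P$ and in the plane, by $h=Tn_j$. A track of a $(j+1)$-panel now has length $M$, and each step of length $1/K$ consists of $K$ children. By (4.4.3) and the triangle inequality, the images of these tracks have mean roughness at most $1/K$.

Let $\mathcal L$ be the set of lanes of the bands of the $(j+1)$-panels, excluding lanes inside smaller panels. Consider the floor or ceiling of such a lane, and any track of the row glued to it. At multiples of $1/T$ the two are joined by vertical paths of length at most $1/T$, along the sides of $j$-panels. Hence the roughnesses of their images differ by at most
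$$\frac{2K}{T}+\frac2{TM}\le\frac3K .$$
All these rows have equally many tracks, and each belongs to one band. So the sum of the roughnesses of floor and ceiling has mean at most $8/K$ over $\mathcal L$.

The lanes in $\mathcal L$ contain a fraction $\theta(2/T)^{T-j-1}\ge T^{-T}$ of all cells of $P$. No cell exceeds its bound on mass, and the whole of $P$ falls short by a fraction less than $\delta$. So the quantity
$$1-\frac{\text{mass of the lane}}{\theta\xi M}$$
is non-negative and has mean at most $\delta T^T=1/K$ over $\mathcal L$.

In some lane, this quantity and the two roughnesses therefore sum to at most $9/K=\eta$. By (4.3.1) the puzzle is not bad, a contradiction. ∎

**4.5. Proof of Theorem 2.** Take $\alpha=\varepsilon^2$. Given a puzzle, construct $P$ and put
$$X_0=P_0,\qquad X_{g+1}=P\circ X_g .$$
Fix $g$ with $4(1-\delta)^g\le\alpha$, and output $\mathcal N(X_g)$. Let $n$ be its order. The depths $T$ and $g$ depend only on $\varepsilon$. A lane has size polynomial in $S$ and $h$, and $\mathcal N(X)$ has size at most quadratic in that of $X$. So the construction takes polynomial time.

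If the puzzle is solvable, then $X_g$ is transparent by (4.4.1) and (3.4.1). Hence $k(Z;c)=n$, by (3.2.1).

Suppose the puzzle is bad. A closed curve of length at most 4 lies in a square of side 2, so $y(X_0)\le4$. By (3.4.2), and by (4.4.2) with $\xi=\max\{\alpha,y(X_i)\}$,
$$y(X_{i+1})\le(1-\delta)\max\{\alpha,y(X_i)\}.$$
Thus $y(X_g)\le\alpha$, and (3.3.3) gives $k(Z;c)\le\varepsilon n$.

Theorem 2 now follows from (2.3.1), and Theorem 1 from 2.1. ∎∎
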